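# Is There a Short Completeness Proof for Guarded Free Choice Permission?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governatori and Rotolo state that six deontic systems with guarded free choice permission, together with two base systems, are sound and complete for certain classes of neighbourhood frames. We give a short proof of this theorem, after restoring omitted frame conditions and correcting misprints that make the printed statement false. One construction serves all eight systems: we keep the worlds of the ordinary canonical model and evaluate each set of worlds through its inverse image under a map with finite range. The construction simplifies Lewis's method for non-iterative logics. An ultrafilter limit of it also gives strong completeness.

## 1 Introduction and Background

A guest who is told that she may have tea or coffee concludes that she may have tea and that she may have coffee. In a monotonic deontic logic, this principle of free choice makes everything permitted as soon as anything is. Governatori and Rotolo [3] respond by separating strong permission $\mathbf P_s$ from weak permission $\mathbf P_w=\neg\mathbf O\neg$ and by guarding the inference, as in

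$$\mathbf P_s(p\vee q)\wedge\mathbf P_wp\wedge\mathbf P_wq\to\mathbf P_sp\wedge\mathbf P_sq. \tag{$\mathbf{AFCP_P}$}$$

Their main theorem [3, §4.2] asserts soundness and completeness for eight systems. A proof has to deal with two problems, described below.

Section 2 then explains the idea of our proof, and Section 3 compares it with earlier work. Section 4 states the systems and the results. The proofs follow the conclusions, in an appendix. The only outside result needed for the theorem is Lindenbaum's Lemma. For strong completeness we also use the Ultrafilter Lemma.

### 1.1 Problem 1: Undefinable Sets

The frame properties quantify over all sets of worlds. The proof in [3] checks them, one at a time, only for the truth sets of formulas in the smallest canonical model. This is not enough.

**Example 1.1.** Take that model for any of the six free choice systems, over countably infinitely many atoms. All its neighbourhoods are truth sets. It has infinitely many worlds, so some set $X$ of worlds is not a truth set, and neither is its complement. At a world containing $\mathbf P_s\top$, the union of these two sets is strongly permitted and neither set is forbidden. Yet neither is strongly permitted. So the frame lacks the property for $\mathbf{AFCP_P}$.

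### 1.2 Problem 2: The Printed Statement

As printed, the six clauses about the free choice systems are false. They omit the coherence conditions, two of them omit supplementation for $\mathbf O$, and three use a misprinted property. We prove all eight clauses with these slips repaired. Section 4.3 shows that each repair is needed and that no true part of the statement is lost.

## 2 The Basic Intuition

Each frame property concerns only unions, intersections, complements and inclusions of sets, and their membership in the neighbourhoods of one world. Inverse images preserve these operations and inclusions. So suppose that $\rho$ maps worlds to worlds and that every $\rho^{-1}X$ is a truth set. If we give $X$ the deontic status of $\rho^{-1}X$, then all the properties pass at once from truth sets to arbitrary sets.

To refute a given formula, we also need $\rho^{-1}$ to fix the truth sets of its subformulas. These sets cut the model into finitely many cells, and it suffices to collapse each cell to one of its points. We call this *rounding*.

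## 3 Two Related Lines of Work

The axioms of [3] have no nested modalities, and its rules can be converted into axioms of the same kind [2, Remark 2.2]. The repaired theorem can therefore also be derived from general results on non-iterative logics. We use none of them. Our descriptions of the proofs in [5] and [7] rely on the accounts in [4] and [2].

### 3.1 Lewis's Finite Models

The closest earlier argument, and the simplest we know, is due to Lewis [5]. He builds a finite model by choosing one maximal consistent set for each consistent description of the subformulas of a given formula. He names its sets of worlds by formulas called labels, and transfers truth and axioms through provable equivalences involving these labels. This is the delicate part of the argument, and Kopnev [4, Appendix A] reports a faulty step in it.

The idea of choosing one representative per cell is Lewis's. Our change is to use the representatives to define a map on the old worlds, instead of a new set of worlds. This has two effects.

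- Labels and the lemmas about them disappear. Their work is done by the fact that inverse images commute with Boolean operations. Our only lemma does not mention derivability.
- The frame properties are transferred directly, including those for rules. We need neither convert rules into axioms nor recover frame properties from validity.

Lewis's method also produces finite models, which the theorem of [3] does not require.

### 3.2 Strong Completeness

Surendonk [7] proved that non-iterative logics are strongly complete, using algebraic semantics and first-order compactness. Schröder and Pattinson [6] gave a coalgebraic proof for rank-1 logics. Forster and Schröder [2] extended it to non-iterative logics, using an auxiliary calculus and solutions of Boolean equations.

The passage from finite stages to strong completeness by compactness is thus not new. But all our rounded frames have the same worlds, so here it reduces to one standard ultrafilter limit.

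## 4 Eight Deontic Systems and Their Completeness

### 4.1 Language, Axioms and Inference Rules

Formulas are built from atoms by the Boolean connectives and the operators $\mathbf O$ and $\mathbf P_s$. We write $\Box$ for either operator, and $\mathbf P_w$ abbreviates $\neg\mathbf O\neg$. The letters $a,p,q,r,s$ range over formulas.

The system $\mathbf E$ has all instances of tautologies, modus ponens, and the rule $\mathbf{RE}$: from $\vdash p\leftrightarrow q$ infer $\vdash\Box p\leftrightarrow\Box q$. There are ten further *postulates*, counting $\mathbf M_\Box$ once for each operator. Each postulate makes its formula a theorem whenever its side implications, if any, are theorems.

| Postulate | Formula | Side implications |
|---|---|---|
| $\mathbf M_\Box$ | $\Box(p\wedge q)\to\Box p\wedge\Box q$ | |
| $\mathbf{D_s}$ | $\mathbf Op\wedge\mathbf P_s\neg p\to\bot$ | |
| $\mathbf{D_w}$ | $\mathbf Op\wedge\mathbf O\neg p\to\bot$ | |
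| $\mathbf{AFCP_O}$ | $\mathbf P_s(p\vee q)\wedge\mathbf O\neg p\to\mathbf P_sq$ | |
| $\mathbf{AFCP_P}$ | $\mathbf P_s(p\vee q)\wedge\mathbf P_wp\wedge\mathbf P_wq\to\mathbf P_sp\wedge\mathbf P_sq$ | |
| $\mathbf{AFCP2_P}$ | $\mathbf P_s(p\vee q)\wedge\mathbf P_wp\to\mathbf P_sp$ | |
| $\mathbf{IFCP_O}$ | $\mathbf P_s(p\vee q)\wedge\mathbf Or\to\mathbf P_sq$ | $r\to\neg p$ |
| $\mathbf{IFCP_P}$ | $\mathbf P_s(p\vee q)\wedge\mathbf P_wr\wedge\mathbf P_ws\to\mathbf P_sp\wedge\mathbf P_sq$ | $r\to p,\ s\to q$ |
| $\mathbf{IFCP2_P}$ | $\mathbf P_s(p\vee q)\wedge\mathbf P_wr\to\mathbf P_sp$ | $r\to p$ |

For a set $\Lambda$ of postulates, $\mathbf E\oplus\Lambda$ is the extension of $\mathbf E$ by $\Lambda$. Let $\mathbf M$ stand for both postulates $\mathbf M_\Box$. The systems of [3] are $\mathbf E$, $\mathbf{Min}=\mathbf E\oplus\mathbf{D_s}\oplus\mathbf{D_w}$, and

$$\begin{aligned}
\mathbf{FCP_1}&=\mathbf{Min}\oplus\mathbf{IFCP_O}\oplus\mathbf{IFCP_P}, &
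\mathbf{FCP_4}&=\mathbf{Min}\oplus\mathbf{AFCP_O}\oplus\mathbf{AFCP2_P},\\
\mathbf{FCP_2}&=\mathbf{Min}\oplus\mathbf{AFCP_O}\oplus\mathbf{AFCP_P}, &
\mathbf{FCP_5}&=\mathbf{Min}\oplus\mathbf{IFCP_O}\oplus\mathbf{IFCP2_P},\\
\mathbf{FCP_3}&=\mathbf{FCP_2}\oplus\mathbf M, &
\mathbf{FCP_6}&=\mathbf{FCP_4}\oplus\mathbf M.
\end{aligned}$$

Two points of reading should be recorded.

- $\mathbf{D_w}$ is taken from [3, §2.3]. The list in [3, §4.1] prints $\mathbf P_w\neg p$ for $\mathbf O\neg p$, which would make the schema a theorem of $\mathbf E$.
- In the three rules, only the side implications must be theorems. The deontic premise is local to a world, as in [3, Appendix A], so we write it as an antecedent. If it too had to be a theorem, the rules would never apply over $\mathbf{Min}$, which proves no formula $\mathbf P_sp$.

### 4.2 Semantics and System Properties

**Definition 4.1 (Frames and models).** A *frame* is a triple $\langle W,\mathcal N_{\mathbf O},\mathcal N_{\mathbf P}\rangle$ with $W\ne\emptyset$ and $\mathcal N_{\mathbf O},\mathcal N_{\mathbf P}:W\to2^{2^W}$. A *model* adds a valuation $V$ from atoms to subsets of $W$. The *truth set* $\|p\|$ is given by $V$ for atoms, by the set operations for Boolean connectives, and by

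$$w\in\|\Box p\|\iff\|p\|\in\mathcal N_\Box(w),$$

where $\mathcal N_{\mathbf P_s}$ means $\mathcal N_{\mathbf P}$. A formula is *true in a model* if its truth set is $W$. It is *valid* in a class of frames if it is true in every model on those frames.

**Definition 4.2 (Frame properties).** Write $\overline X=W-X$. Each postulate has the following property, where neighbourhoods are taken at a world $w$.

| Postulate | Clause | Side inclusions |
|---|---|---|
| $\mathbf M_\Box$ | $X\cap Y\in\mathcal N_\Box\Rightarrow X,Y\in\mathcal N_\Box$ | |
| $\mathbf{D_s}$ | not both $X\in\mathcal N_{\mathbf O}$ and $\overline X\in\mathcal N_{\mathbf P}$ | |
| $\mathbf{D_w}$ | not both $X\in\mathcal N_{\mathbf O}$ and $\overline X\in\mathcal N_{\mathbf O}$ | |
| $\mathbf{AFCP_O}$ | $X\cup Y\in\mathcal N_{\mathbf P}$ and $\overline X\in\mathcal N_{\mathbf O}\Rightarrow Y\in\mathcal N_{\mathbf P}$ | |
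| $\mathbf{AFCP_P}$ | $X\cup Y\in\mathcal N_{\mathbf P}$ and $\overline X,\overline Y\notin\mathcal N_{\mathbf O}\Rightarrow X,Y\in\mathcal N_{\mathbf P}$ | |
| $\mathbf{AFCP2_P}$ | $X\cup Y\in\mathcal N_{\mathbf P}$ and $\overline X\notin\mathcal N_{\mathbf O}\Rightarrow X\in\mathcal N_{\mathbf P}$ | |
| $\mathbf{IFCP_O}$ | $X\cup Y\in\mathcal N_{\mathbf P}$ and $Z\in\mathcal N_{\mathbf O}\Rightarrow Y\in\mathcal N_{\mathbf P}$ | $Z\subseteq\overline X$ |
| $\mathbf{IFCP_P}$ | $X\cup Y\in\mathcal N_{\mathbf P}$ and $\overline Z,\overline Q\notin\mathcal N_{\mathbf O}\Rightarrow X,Y\in\mathcal N_{\mathbf P}$ | $Z\subseteq X,\ Q\subseteq Y$ |
| $\mathbf{IFCP2_P}$ | $X\cup Y\in\mathcal N_{\mathbf P}$ and $\overline Z\notin\mathcal N_{\mathbf O}\Rightarrow X\in\mathcal N_{\mathbf P}$ | $Z\subseteq X$ |

A frame *has* a property if the clause holds at every $w$ for all $X,Y,Z,Q\subseteq W$ that satisfy the side inclusions. A model has it *on truth sets* if this is so whenever $X,Y,Z,Q$ are truth sets. A *$\Lambda$-frame* is a frame with the properties of all postulates in $\Lambda$.

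A frame is *coherent* if it has the properties of $\mathbf{D_s}$ and $\mathbf{D_w}$, and *supplemented* if it has those of both $\mathbf M_\Box$. For a free choice postulate $\mathbf A$, it is *$\mathbf A$-permitted* if it has the property of $\mathbf A$.

The second table transcribes the first, row by row, according to Definition 4.1. That is:

> $(*)$ In any model, put $X=\|p\|$, $Y=\|q\|$, $Z=\|r\|$, $Q=\|s\|$. The formula of a postulate is true at $w$ iff its clause holds at $w$. Its side implications are true in the model iff its side inclusions hold.

We can now state the results, which are proved in the Appendix.

**Lemma 4.3 (Rounding).** *Let $\mathcal M=\langle W,\mathcal N_{\mathbf O},\mathcal N_{\mathbf P},V\rangle$ have the properties of $\Lambda$ on truth sets. Let $\Sigma$ be a finite set of formulas closed under subformulas. Then there is a $\Lambda$-frame $\langle W,\mathcal N^\Sigma_{\mathbf O},\mathcal N^\Sigma_{\mathbf P}\rangle$ such that, with truth sets taken in $\mathcal M$,*

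$$\|p\|\in\mathcal N^\Sigma_\Box(w)\iff\|p\|\in\mathcal N_\Box(w)\qquad(p\in\Sigma,\ w\in W).\tag{1}$$

*Under $V$, every member of $\Sigma$ has the same truth set on this frame as in $\mathcal M$.*

**Theorem 4.4.** *For every set $\Lambda$ of the ten postulates, $\mathbf E\oplus\Lambda$ is sound and complete for the class of $\Lambda$-frames. Each of the eight systems is sound and complete for the class listed here:*

- *(a) $\mathbf E$: all frames;*
- *(b) $\mathbf{Min}$: coherent frames;*
- *(c) $\mathbf{FCP_1}$: coherent, $\mathbf{IFCP_O}$- and $\mathbf{IFCP_P}$-permitted frames;*
- *(d) $\mathbf{FCP_2}$: coherent, $\mathbf{AFCP_O}$- and $\mathbf{AFCP_P}$-permitted frames;*
- *(e) $\mathbf{FCP_3}$: coherent, supplemented, $\mathbf{AFCP_O}$- and $\mathbf{AFCP_P}$-permitted frames;*
- *(f) $\mathbf{FCP_4}$: coherent, $\mathbf{AFCP_O}$- and $\mathbf{AFCP2_P}$-permitted frames;*
- *(g) $\mathbf{FCP_5}$: coherent, $\mathbf{IFCP_O}$- and $\mathbf{IFCP2_P}$-permitted frames;*
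- *(h) $\mathbf{FCP_6}$: coherent, supplemented, $\mathbf{IFCP_O}$- and $\mathbf{IFCP2_P}$-permitted frames.*

Call a set of formulas *consistent* in a system if the system refutes no finite conjunction of its members.

**Corollary 4.5 (Strong completeness).** *For each system in Theorem 4.4, every consistent set of formulas is true at some world of a model on a frame of the stated class.*

### 4.3 Comparison with the Printed Statement

Apart from equivalent rewordings of the properties, Theorem 4.4 differs from the statement in [3] in three ways. In each case, a frame with a single world $w$ shows that the printed version fails.

1. **Coherence is omitted from (c)–(h).** The frame with $\mathcal N_{\mathbf O}(w)=\mathcal N_{\mathbf P}(w)=2^W$ belongs to all six printed classes and refutes $\mathbf{D_s}$.

2. **Only $\mathcal N_{\mathbf P}$ is required to be supplemented in (e) and (h),** although $\mathbf M$ is postulated for both operators. The coherent frame with $\mathcal N_{\mathbf O}(w)=\{\emptyset\}$ and $\mathcal N_{\mathbf P}(w)=\emptyset$ belongs to both classes and refutes $\mathbf O(\top\wedge\bot)\to\mathbf O\top\wedge\mathbf O\bot$.

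3. **The property of $\mathbf{IFCP_O}$ has $\overline Z\in\mathcal N_{\mathbf O}$ in place of $Z\in\mathcal N_{\mathbf O}$.** Taking $Y=\emptyset$ and $Z=\overline X$ shows that the printed property validates $\mathbf P_sp\wedge\mathbf Op\to\mathbf P_s\bot$. None of the systems proves this for $p=\top$, because the frame with $\mathcal N_{\mathbf O}(w)=\mathcal N_{\mathbf P}(w)=\{W\}$ has all ten properties of Definition 4.2 and refutes it.

Thus, read literally, soundness fails in (c)–(h) and completeness fails in (c), (g) and (h). The printed completeness claims in (d), (e) and (f) follow from ours, since the printed classes are larger.

## 5 Conclusions

The ordinary canonical model already has the required frame properties on truth sets. One inverse image extends them to all sets while preserving a given counterexample. This proves the repaired theorem of [3] for all eight systems together, with no distinction between axioms and rules or between monotonic and non-monotonic systems. It covers every other combination of the ten postulates as well, and an ultrafilter limit makes the completeness strong.

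## A Proofs of the System Properties

**Proof of Lemma 4.3.** Put two worlds in the same *cell* if they satisfy the same members of $\Sigma$ in $\mathcal M$. There are finitely many cells, and each is the truth set of a conjunction of members of $\Sigma$ and their negations. Choose one world in each cell, and let $\rho:W\to W$ send every world to the chosen world of its cell. Define

$$X\in\mathcal N^\Sigma_\Box(w)\iff\rho^{-1}X\in\mathcal N_\Box(w).$$

Every $\rho^{-1}X$ is a union of cells, hence a truth set of $\mathcal M$. Moreover, $\rho^{-1}$ commutes with union, intersection and complement, and preserves inclusions. So if $X,Y,Z,Q$ violated a property of $\Lambda$ at $w$ in the new frame, the truth sets $\rho^{-1}X,\rho^{-1}Y,\rho^{-1}Z,\rho^{-1}Q$ would violate it at $w$ in $\mathcal M$. Hence the new frame is a $\Lambda$-frame.

Every world $v$ agrees with $\rho(v)$ on each $p\in\Sigma$. So $\rho^{-1}\|p\|=\|p\|$, which gives (1). The last claim follows by induction on the members of $\Sigma$: atoms and Boolean connectives are interpreted as before, and (1) is the step for $\Box$. ∎

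**Proof of Theorem 4.4.** Let $\vdash$ denote theoremhood in $\mathbf E\oplus\Lambda$.

*Soundness.* Fix a model on a $\Lambda$-frame. The formulas true in it include the tautologies and are closed under modus ponens and $\mathbf{RE}$. By $(*)$, they are also closed under the postulates in $\Lambda$. So they include every theorem.

*Completeness.* Suppose $\nvdash a$. We start from the usual smallest canonical model $\mathcal M$ [1]. Let $W$ be the set of maximal consistent sets, and put

$$|p|=\{w\in W:p\in w\},\qquad\mathcal N_\Box(w)=\{|p|:\Box p\in w\},\qquad V(p)=|p|\ \text{ for atoms }p.$$

By Lindenbaum's Lemma, every consistent set extends to a member of $W$. So $W\neq\emptyset$, and $|p|=W$ iff $\vdash p$. If $|p|=|q|$, then $\vdash p\leftrightarrow q$, and $\mathbf{RE}$ gives $|\Box p|=|\Box q|$. Hence $|p|\in\mathcal N_\Box(w)$ iff $\Box p\in w$, and induction gives $\|p\|=|p|$ for all $p$. In particular, the formulas true in $\mathcal M$ are exactly the theorems.

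Now take a postulate in $\Lambda$ and truth sets that satisfy its side inclusions. By $(*)$, its side implications are true in $\mathcal M$, so they are theorems. Its formula is then a theorem, so by $(*)$ its clause holds at every world. Thus $\mathcal M$ has the properties of $\Lambda$ on truth sets.

Apply Lemma 4.3 with $\Sigma$ the set of subformulas of $a$. Since $a$ is not true in $\mathcal M$, it is not true in the resulting model on a $\Lambda$-frame.

*The listed classes.* Clauses (a)–(g) are instances of what we have proved. Clause (h) names the properties of $\mathbf{IFCP_O}$ and $\mathbf{IFCP2_P}$ in place of those of $\mathbf{AFCP_O}$ and $\mathbf{AFCP2_P}$. The former imply the latter, by taking $Z=\overline X$ and $Z=X$ respectively. On supplemented frames the converse holds too, because $\mathcal N_{\mathbf O}(w)$ is closed under supersets:

- $Z\subseteq\overline X$ and $Z\in\mathcal N_{\mathbf O}(w)$ give $\overline X\in\mathcal N_{\mathbf O}(w)$;
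- $Z\subseteq X$ and $\overline Z\notin\mathcal N_{\mathbf O}(w)$ give $\overline X\notin\mathcal N_{\mathbf O}(w)$.

So the two classes coincide, and (h) follows. ∎

**Proof of Corollary 4.5.** A consistent set is true at some world of the canonical model $\mathcal M$ above. It therefore suffices to find a $\Lambda$-frame on $W$ on which, under $V$, all formulas keep their truth sets.

Let $I$ be the collection of finite sets of formulas closed under subformulas. The sets $I_p=\{\Sigma\in I:p\in\Sigma\}$ have the finite intersection property, so some ultrafilter $U$ on $I$ contains them all. Using the frames of Lemma 4.3, define

$$X\in\mathcal N^*_\Box(w)\iff\{\Sigma\in I:X\in\mathcal N^\Sigma_\Box(w)\}\in U.$$

Since $U$ is an ultrafilter, each membership or non-membership statement true of $\mathcal N^*$ is true of $\mathcal N^\Sigma$ for a set of indices $\Sigma$ belonging to $U$. A violation of a frame property consists of finitely many such statements, together with inclusions that do not depend on the neighbourhoods. A violation for $\mathcal N^*$ would therefore be a violation for some $\mathcal N^\Sigma$. Hence $\langle W,\mathcal N^*_{\mathbf O},\mathcal N^*_{\mathbf P}\rangle$ is a $\Lambda$-frame.

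Finally, $I_p\in U$ for every $p$, so (1) holds with $\mathcal N^*$ in place of $\mathcal N^\Sigma$ for every formula $p$. The induction in Lemma 4.3 now shows that all formulas keep their truth sets. ∎
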